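# Gradient Data Can Slow Down Sobolev Training in RKHS: The Critical Dimension Is 13

Claude

*Autonomous unpublished manuscript*

**Abstract:** Experiments with Gaussian kernel ridge regression suggest that, once the sample is large enough, training on values and gradients always beats training on values alone. We ask whether gradient data can instead lower the learning exponent of a fixed $C^1$ target. For uniform inputs on the unit ball of $\mathbb R^d$, with both methods optimally regularized, this is possible if and only if $d\ge13$. For the target $(1-|x|^2)^a$, with $a>1$ not an integer and $d\ge3$, the squared error has exact order $n^{-(4a+2)/(4a+2+d)}$ without gradients and $n^{-(4a+1)/(4a-1+d)}$ with them. The second rate is slower when $d>8a+4$, and down-weighting the gradients then only recovers the first. Even noise-free gradients can slow learning when $d\ge33$. Truncating the fitted function removes the loss.

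**Keywords:** Sobolev training, gradient data, learning rate, Gaussian kernel, critical dimension.

## 1. INTRODUCTION

Sobolev training fits a model to the values and the gradients of a target at once (Czarnecki et al., 2017). In a reproducing kernel Hilbert space (RKHS) it is also called Hermite learning, and Shi et al. (2010) gave error bounds for it. Derivative data can improve optimal rates over function classes (Hall and Yatchew, 2007; Dai and Chien, 2017). Recently, Brogat-Motte et al. (2026) proved accelerated upper bounds for the kernel estimator when the target lies in the RKHS.

Whether the estimator beats classical training on a given target is a different matter. Abdeen et al. (2023) compared the two with a Gaussian kernel on $[-1,1]$. They found that gradients can hurt in small samples, and concluded that there is a sample size beyond which Sobolev training wins. Fisher et al. (2025) also found harm, through a non-rigorous replica analysis of random feature models in which the dimension grows with the sample. These findings leave open the following question.

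*For a fixed target in a fixed dimension, can unbiased gradient data make the learning rate worse, so that the threshold is never reached?*

Answering it requires lower bounds for each estimator, at a single target and for every regularization parameter. We know of no earlier bound of this kind for Sobolev training. We keep the Gaussian kernel, replace the interval by the unit ball, and prove three things.

1. We find the exact learning curves of both methods for an explicit family of targets. In every dimension $d\ge13$, some of these are learned polynomially more slowly with gradient data.
2. For $d\le12$, gradient data never lower the learning exponent of a $C^1$ target. For $d\le11$, the threshold exists whenever the classical learning curve is a nonparametric power law.
3. On the slowed targets, down-weighting the gradients never beats the classical rate, and a slowdown can occur with exact gradients. Truncating the Sobolev estimator beats both methods.

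Several tools are borrowed. The polynomial basis is due to Xu (2008) and Li and Xu (2014). Expanding Gaussians in weighted polynomials is the idea behind Fornberg et al. (2011). Exponentially small regularization for fixed-width Gaussian kernels, without gradients, appears in Lin and Reimherr (2025). Our targets are radial versions of the endpoint singularities studied by Gui and Babuška (1986), and we control the random design as in Cohen et al. (2013).

Section 2 fixes the setting. Section 3 states the theorems and the lemmas behind them, Section 4 gives examples, and Section 5 concludes. The appendices contain the quoted results and the proofs.

## 2. PROBLEM SETTING AND PRELIMINARIES

Let $X$ be the closed unit ball of $\mathbb R^d$, with uniform probability measure $\rho$. Let $K(x,y)=\exp(-|x-y|^2/2\gamma^2)$, with $\gamma>0$ fixed. We write $\|\cdot\|$ for the $L^2(\rho)$ norm, $\|\cdot\|_n$ for its empirical version, $\|\cdot\|_K$ for the norm of $\mathcal H_K$, and $\|u\|_1^2=\|u\|^2+\|\nabla u\|^2$.

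The inputs $x_1,\dots,x_n$ are independent with law $\rho$. The labels are $y_i=f(x_i)+\epsilon_i$ and $\tilde y_i=\nabla f(x_i)+\tilde\epsilon_i$. The estimator is

$$f_z=\arg\min_{u\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n\big[(y_i-u(x_i))^2+\beta|\tilde y_i-\nabla u(x_i)|^2\big]+\lambda\|u\|_K^2\Big\}.\tag1$$

Classical training is the case $\beta=0$.

**Definition 1.** *Let $R(\beta,\lambda)=\mathbb E[\|f_z-f\|^2\mid x_1,\dots,x_n]$. The learning curve and the learning exponent of $f$ are*

$$\mathcal E_n(\beta)=\inf_{\lambda>0}\operatorname{median}R(\beta,\lambda),\qquad r_\beta(f)=\sup\{r\le1:\ \mathcal E_n(\beta)=O(n^{-r})\}.$$

Thus each method receives its best deterministic $\lambda$. Any fixed quantile could replace the median.

We now introduce coordinates. Put $t=|x|^2$ and $g=e^{-t/2\gamma^2}$. Let $Y$ run through a basis of homogeneous harmonic polynomials that is orthonormal for the uniform probability on the sphere. Set $\ell=\deg Y$ and $\nu=\ell+d/2-1$. For $\alpha=(Y,j)$ with $j\ge0$, define

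$$k_\alpha=\ell+2j+1,\quad Z_\alpha=P_j^{(0,\nu)}(2t-1)\,Y,\quad \Psi_\alpha=Z_{Y,j}-Z_{Y,j-1},\quad \psi_\alpha=\frac{g\Psi_\alpha}{\sqrt{k_\alpha}}.$$

Here $P_j^{(0,\nu)}$ is the Jacobi polynomial, which equals $1$ at $1$, and $Z_{Y,-1}=0$. The indices sharing one $Y$ form a *block*, and inside a block we write only $j$. The number of indices with $k_\alpha=s$ is of order $s^{d-1}$.

By Proposition A1, each $u\in H^1(X)$ has expansions

$$u=\sum b_\alpha\psi_\alpha=g\sum\tau_\alpha\Psi_\alpha=g\sum\delta_\alpha Z_\alpha,\qquad b_\alpha=\sqrt{k_\alpha}\,\tau_\alpha,\quad\delta_j=\tau_j-\tau_{j+1},$$

and

$$\|u\|_1^2\asymp\sum b_\alpha^2,\qquad\|u\|^2\asymp\sum\frac{\delta_\alpha^2}{k_\alpha}\lesssim\sum\frac{b_\alpha^2}{k_\alpha^2}.\tag2$$

Let $V_k=\operatorname{span}\{\psi_\alpha:k_\alpha\le k\}$, which is $g$ times the polynomials of degree at most $k-1$. Let $\Pi_ku=g\sum_{k_\alpha\le k}\delta_\alpha Z_\alpha$. For the target $f$, put

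$$E_k=\operatorname{dist}_{L^2}(f,V_k),\qquad D_k=\sum_{k_\alpha>k}b_\alpha(f)^2,\qquad q(f)=\sup\{q:E_k^2=O(k^{-q})\}.$$

Then $E_k^2\asymp\sum_{k_\alpha>k}\delta_\alpha(f)^2/k_\alpha\lesssim k^{-2}$, so $q(f)\in[2,\infty]$.

## 3. MAIN RESULTS

We make two assumptions.

**Assumption 1.** *The target $f$ belongs to $C^1(X)$.*

**Assumption 2.** *The vectors $(\epsilon_i,\tilde\epsilon_i)$ are i.i.d., centered and independent of the inputs. Their covariance matrix is finite and positive definite.*

Constants in $\lesssim$ and $\asymp$ may depend on $d$, $\gamma$, $f$, $\beta$ and the noise covariance. We call a bound *uniform* if it holds for all $\beta\in[0,\beta_0]$, with constants that depend on $\beta$ only through $\beta_0$.

### 3.1 Learning rates for Sobolev training

For $a>1$ not an integer, let $f_a(x)=(1-|x|^2)^a$.

**Theorem 1.** *Let $d\ge3$, $\beta>0$ and $f=f_a$. Then*

$$\mathcal E_n(0)\asymp n^{-\frac{4a+2}{4a+2+d}},\qquad\mathcal E_n(\beta)\asymp n^{-\frac{4a+1}{4a-1+d}}.$$

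*In particular, $r_\beta(f_a)<r_0(f_a)$ exactly when $d>8a+4$.*

**Theorem 2.** *Let $f\in C^1(X)$, $q=q(f)$ and $\beta>0$. Then $r_0(f)=q/(q+d)$, read as $1$ if $q=\infty$. Moreover:*

*(i) If $d\le12$, then $r_\beta(f)\ge r_0(f)$. The inequality is strict unless $r_0(f)=1$, or $d=12$ and $r_0(f)=1/3$.*

*(ii) If $d\ge3$ and $6\le q<\infty$, then $r_\beta(f)\ge(q-1)/(q+d-3)$.*

Since $q(f_a)=4a+2$, part (ii) shows that $f_a$ is a worst target among all those with its classical exponent. The two theorems answer our question.

**Corollary 1.** *Fix $\beta>0$. A $C^1$ target with $r_\beta(f)<r_0(f)$ exists if and only if $d\ge13$.*

*For $d\ge13$, some target of any prescribed positive Lipschitz constant has $\mathcal E_n(\beta)/\mathcal E_n(0)\to\infty$. For $d\le11$, this ratio tends to $0$ whenever $\mathcal E_n(0)=n^{-r+o(1)}$ with $r<1$.*

*Proof.* For $d\ge13$, take a nonzero multiple of $f_a$ with $1<a<9/8$. By linearity, scaling the target amounts to scaling the noise, so Theorem 1 applies. The other claims follow from Theorem 2(i). □

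**Remark 1.** The Gaussian penalty acts as an almost sharp cutoff at some degree $k$. Sobolev training cuts the $\Psi$-expansion. Since $\Psi_j$ vanishes on the sphere for $j\ge1$, this preserves the boundary value of $f_a$, at the price of adding one top-degree polynomial to the $L^2$ approximation. The squared bias is multiplied by $k$, while the variance is divided by $k^2$. With classical squared bias $k^{-q}$, the trade loses when $d>2q$. A bounded gradient permits the full factor $k$ only for $q\ge6$, which is the source of the number $12$.

**Remark 2.** The targets $f_a$ do not satisfy the polynomial decay of the regularization error assumed in Theorem 1 of Abdeen et al. (2023). Corollary 1 concerns their empirical threshold principle and does not bear on that bound.

The next theorem examines three possible remedies.

**Theorem 3.** *Let $f=f_a$ and $\beta,\beta_0>0$.*

*(i) If $d\ge8a+4$, then $\inf_{0\le\beta'\le\beta_0}\mathcal E_n(\beta')\asymp\mathcal E_n(0)$.*

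*(ii) Suppose that the gradients are exact, that is, $\tilde\epsilon_i=0$, while $\operatorname{Var}\epsilon_i>0$. If $a=3/2$ and $d\ge33$, then*

$$\mathcal E_n(\beta)\gtrsim n^{-7/(d+3)}\gg n^{-8/(d+8)}\asymp\mathcal E_n(0).$$

*(iii) Let $d\ge3$, $k=n^{1/(4a+d)}$ and $\lambda=k^{-k}$. The median conditional risk of $\Pi_{k/4}f_z$ is $O(n^{-(4a+2)/(4a+d)})$, which beats both rates of Theorem 1.*

The theorems are proved in Appendix B.7.

### 3.2 Proof framework

Let $A(u,v)=\langle u,v\rangle+\beta\langle\nabla u,\nabla v\rangle$ and $A_\lambda=A+\lambda\langle\cdot,\cdot\rangle_K$. Hats denote empirical versions, and $A(u)$ means $A(u,u)$.

Let $f_\lambda$ minimize $A(u-f)+\lambda\|u\|_K^2$, and let $\bar f_z$ be the estimator (1) computed from noiseless labels. Then

$$R(\beta,\lambda)=\|\bar f_z-f\|^2+\mathcal V,\qquad\mathcal V=\mathbb E[\|f_z-\bar f_z\|^2\mid x_1,\dots,x_n].$$

We split $\bar f_z-f$ into the *regularization error* $f_\lambda-f$ and the *sample error* $h=\bar f_z-f_\lambda$. The first lemma says that one basis nearly diagonalizes both the Sobolev loss and the penalty.

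**Lemma 1.** *There are weights $\mu_\alpha$ with*

$$\log\mu_\alpha=k_\alpha\log k_\alpha+O(k_\alpha),\qquad k_j^2\lesssim\mu_j/\mu_{j-1}\lesssim k_j^4,$$

*such that $(\psi_\alpha/\sqrt{\mu_\alpha})$ is a Riesz basis of $\mathcal H_K$. Thus $\|u\|_K^2\asymp\sum\mu_\alpha b_\alpha^2$. Its Gram matrix $\mathbf G$ is block diagonal, with entries $O(e^{-|i-j|})$ uniformly over the blocks. The same holds for the matrices $\langle\psi_\alpha,\psi_{\alpha'}\rangle$ and $\langle\nabla\psi_\alpha,\nabla\psi_{\alpha'}\rangle$.*

From now on $k$ is a large real number and $\lambda_k=k^{-k}$. Lemma 1 gives

$$\lambda_k\mu_\alpha\le e^{-k}\ \text{ if }k_\alpha\le k/2,\qquad\lambda_k\mu_\alpha\ge e^{k_\alpha}\ \text{ if }k_\alpha\ge2k.\tag3$$

By (A.1), $\|\psi_\alpha\|_{C^1}^2\lesssim k_\alpha^{d+1}$. Hence, by Cauchy–Schwarz, every $u\in\mathcal H_K$ splits as

$$u=u'+u'',\qquad u'\in V_{2k},\qquad\|u''\|_{C^1}\lesssim e^{-k/2}\sqrt{\lambda_k}\,\|u\|_K.\tag4$$

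Let $\lambda=\lambda_k$. Compare $f_\lambda$ with $\sum_{k_\alpha\le k/2}b_\alpha(f)\psi_\alpha$, and with $\Pi_{k/2}f$ using (A.2). This gives

$$A(f-f_\lambda)\lesssim(\beta+k^{-2})D_{k/2}+e^{-k}\ \text{ uniformly},\qquad\|f-f_\lambda\|^2\lesssim E_{k/2}^2+k^4e^{-k}\ \text{ if }\beta=0.\tag5$$

Put $\omega_\alpha=(1+\lambda\mu_\alpha)^{-1}$. Let $J_Y$ be the largest $j$ with $\lambda\mu_{Y,j}\le1$, or $-1$ if there is none.

**Lemma 2.** *Fix $\beta>0$ and let $\lambda=\lambda_k$. There is $c>0$ such that in each block, with $J=J_Y$,*

$$\big|b_i(f_\lambda)-b_i(f)1_{i\le J}\big|\lesssim\sqrt{\omega_0}\,e^{-c|i-J|}\sum_je^{-c|j-J|}|b_j(f)|.\tag6$$

*Consequently,*

$$\|f-f_\lambda\|^2\lesssim E_{k/2}^2+k^{-2}B(\lambda),\qquad B(\lambda)=\sum_{Y,j}\omega_{Y,0}\,e^{-c|j-J_Y|}\,b_{Y,j}(f)^2.\tag7$$

*Moreover, some $k'\in[k,2k]$ satisfies $B(\lambda_{k'})\lesssim D_{k/4}/k+e^{-ck/8}$.*

The next lemma is where the boundedness of $\nabla f$ determines the critical dimension.

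**Lemma 3.** *If $f\in C^1(X)$ and $E_k^2=O(k^{-q})$ with $q\ge2$, then $D_k\lesssim k^{3-p}\log k$, where $p=\max(q-1,\,2+q/2)$.*

Call $k$ *admissible* if $n^{\varepsilon}\le k\le n^{1/(d+1)-\varepsilon}$ for a fixed small $\varepsilon>0$, and put $\eta=k^{d+1}/n$. "W.h.p." means with probability tending to one, uniformly over the stated parameter ranges.

**Lemma 4.** *Let $k$ be admissible and $\lambda=\lambda_k$. The following hold w.h.p.*

*(a) Uniformly, for all $u,v\in\mathcal H_K$,*

$$|(\hat A-A)(u,v)|^2\lesssim\eta\log n\;A_\lambda(u)A_\lambda(v),\tag8$$

$$A_\lambda(h)\lesssim\eta\log n\;A(f-f_\lambda),\qquad|(\hat A-A)(f-\bar f_z,v)|^2\lesssim\eta\log n\;A(f-f_\lambda)A_\lambda(v).\tag9$$

*(b) If $\beta=0$, then $\mathcal V\lesssim k^d/n$. For fixed $\beta>0$, $\mathcal V\lesssim n^{-1}\sum_{1\le s\le2k}s^{d-3}$.*

*(c) For fixed $\beta>0$,*

$$\|h\|^2\lesssim(\log n)^2\big(\eta k^{-2}+\eta^2k^{-2/(d+3)}\big)A(f-f_\lambda).$$

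The last two lemmas supply the lower bounds.

**Lemma 5.** *Let $k$ be admissible. The following hold w.h.p. and uniformly.*

*(a) If $\lambda\ge\lambda_k$, then $\|\bar f_z-f\|\ge E_{2k}-O(e^{-k/2})$.*

*(b) If $\lambda\le\lambda_k$, then $\mathcal V\gtrsim k^{d-2}/n$. If also $\beta=0$, then $\mathcal V\gtrsim k^d/n$.*

*(c) If $\lambda=\lambda_k$, then $\mathcal V\gtrsim k^d\,n^{-1}(1+\beta k^2)^{-2}$.*

*(d) If $\lambda\le\lambda_k$, the bound in (c) holds with the extra factor $n^{-1/d}/\log n$.*

*Parts (a), (c) and (d) also hold with exact gradients.*

**Lemma 6.** *For $f=f_a$, only the block $Y=1$ is present. In it, $|\tau_j|\asymp j^{-2a}$ for large $j$. Also $E_k^2\asymp k^{-4a-2}$ and $D_k\asymp k^{2-4a}$.*

*If $k$ is admissible, $k^{d+3}\le n$ and $\lambda=\lambda_k$, then w.h.p.*

$$\|\bar f_z-f\|^2\gtrsim k^{-4a-1},$$

*uniformly over $k^{-2}\le\beta\le\beta_0$.*

## 4. NUMERICAL EXAMPLES

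The table lists learning exponents for $f_{3/2}$. The entries come from Theorems 1 and 3(iii); no simulations were run.

| Dimension | Classical | Sobolev | Truncated Sobolev (at least) |
|---|---|---|---|
| $4$ | $2/3$ | $7/9$ | $4/5$ |
| $16$ | $1/3$ | $1/3$ | $4/11$ |
| $40$ | $1/6$ | $7/45$ | $4/23$ |

To reach squared error $\varepsilon$ on this target, Sobolev training needs on the order of $\varepsilon^{-(d-16)/56}$ times as many samples as classical training. At the critical dimension the gap is very small. For $d=13$ and $a=1.1$, the classical and Sobolev exponents are $32/97\approx0.3299$ and $27/82\approx0.3293$.

## 5. CONCLUSION AND FUTURE WORK

For the Gaussian kernel on the ball, gradient data can lower the learning exponent of a $C^1$ target exactly when $d\ge13$. The loss comes from the estimator, since truncation extracts a faster rate from the same data.

The number $13$ is established only for this kernel and design, and we do not claim that $33$ is optimal for exact gradients. In low dimensions, our results also leave the threshold undecided when the classical curve has exponent $1$ or is not a power law, and at the point $(d,r_0)=(12,1/3)$.

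## Appendix A. SUPPLEMENTARY MATERIAL

**Proposition A1** (Li and Xu, 2014, Proposition 2.1, equation (2.7), Theorems 3.3 and 1.1).

*(a) The $Z_\alpha$ form an orthogonal basis of $L^2(\rho)$, with $\|Z_j\|^2=d/(4j+2\nu+2)$. They are eigenfunctions of $-\nabla\cdot(I-xx^\top)\nabla$, with eigenvalues $(k_\alpha-1)(k_\alpha-1+d)$.*

*(b) The $\Psi_\alpha$ form an orthogonal basis of $H^1(X)$ for the equivalent inner product $\langle\nabla u,\nabla v\rangle+\langle u,v\rangle_{L^2(\partial X)}$. Their gradients are mutually orthogonal, with $\|\nabla\Psi_0\|^2=d\ell$ and $\|\nabla\Psi_j\|^2=2d(2j+\nu)$ for $j\ge1$.*

*(c) A function in $H^N(X)$ lies within $O(k^{1-N})$, in $H^1$, of a polynomial of degree at most $k$.*

**Proposition A2** (Jaffard, 1990). *Suppose that $Q$ acts on $\ell^2(\mathbb N)$, with $C^{-1}I\le Q\le CI$ and $|Q_{ij}|\le Ce^{-|i-j|}$. Then $|(Q^{-1})_{ij}|\le C'e^{-c|i-j|}$, where $c,C'>0$ depend only on $C$.*

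**Proposition A3** (matrix Bernstein inequality; Tropp, 2012). *Let $V$ be a $D$-dimensional space on which $\|u\|_\infty^2\le M\|u\|^2$, and let $L=M\log(2Dn)/n$. With probability at least $1-1/n$, every $u\in V$ satisfies*

$$\big|\|u\|_n^2-\|u\|^2\big|\le C(\sqrt L+L)\|u\|^2.$$

**Proposition A4** (Brudnyi and Ganzburg, 1973). *For a polynomial $P$ of degree at most $N$ and a measurable $S\subset X$, $\sup_X|P|\le(4d/\rho(S))^N\sup_S|P|$.*

We also need two elementary inequalities. The first is

$$\|u\|_\infty^2\lesssim s^{d+1}\|u\|^2,\qquad\|\nabla u\|_\infty^2\lesssim s^{d+1}\|\nabla u\|^2\qquad(u\in V_s).\tag{A.1}$$

Since $\partial_iV_s\subset V_{s+1}$, it suffices to prove the first bound, and to do so for polynomials. On the sphere $Z_\alpha=Y$, so the addition formula gives $\sum_{k_\alpha\le s}Z_\alpha^2/\|Z_\alpha\|^2\lesssim s^{d+1}$ there. This proves the bound at boundary points. Every point of $X$ lies on the boundary of a ball of radius $1/2$ contained in $X$, so it holds everywhere.

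For the second, $\tau_j=\sum_{i\ge j}\delta_i$, so Cauchy–Schwarz gives $k_j\tau_j^2\lesssim\sum_{i\ge j}k_i^2\delta_i^2$. Summing over $j$ yields

$$\sum_{k_\alpha>k}b_\alpha^2\lesssim\sum_{k_\alpha>k}k_\alpha^3\delta_\alpha^2\quad(k\ge0),\qquad\text{and hence}\quad\|u\|_1\lesssim s^2\|u\|\ \text{ on }V_s.\tag{A.2}$$

## Appendix B. MISSING PROOFS

### B.1 Proof of Lemma 1

Since $K(x,y)=g(x)g(y)e^{x\cdot y/\gamma^2}$, we have $\mathcal H_K=g\mathcal F$ isometrically. Here $\mathcal F$ has the monomials $x^\iota$ as an orthogonal basis, with squared norms $\gamma^{2|\iota|}\iota!$.

The $Y$ are orthogonal in $\mathcal F$, with squared norms $\sigma_0^2=(2\gamma^2)^\ell(d/2)_\ell$ (Axler et al., 2001, Theorem 5.14). Multiplication by $t$ is adjoint to $\gamma^4\Delta$, and $\Delta(t^jY)=4j(j+\nu)t^{j-1}Y$. So the $t^jY$ form an orthogonal basis of $\mathcal F$, and their norms $\sigma_j$ satisfy

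$$\sigma_j/\sigma_{j-1}=2\gamma^2\sqrt{j(j+\nu)}\ge\gamma^2j.$$

Write $\Psi_j=\kappa_jp_j(t)Y$, with $p_j$ monic and $\kappa_j=\binom{2j+\nu}{j}$. For $j\ge1$, $p_j(1)=0$, and $p_j$ is orthogonal to degrees at most $j-2$ for the weight $t^\nu$ on $[0,1]$. This has two consequences.

First, $p_j/(t-1)$ is an orthogonal polynomial for $t^\nu(1-t)$. All zeros of $p_j$ therefore lie in $[0,1]$, and its coefficient of $t^i$ is at most $\binom ji$ in modulus.

Second, integration by parts shows that $p_j'$ is an orthogonal polynomial for $t^{\nu+1}$. By Rodrigues' formula, the coefficient of $p_i$ in a polynomial $u$ is

$$\frac1{i!}\,\mathbb E\,u^{(i)}(T_i),\qquad T_i\sim\operatorname{Beta}(\nu+i+1,\,i),\quad T_0=1.\tag{B.1}$$

In particular, the coefficient of $p_i$ in $t^j$ lies in $[0,\binom ji]$.

Both triangular matrices relating $(p_jY/\sigma_j)$ to the orthonormal family $(t^jY/\sigma_j)$ thus have entries bounded by

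$$\binom ji\frac{\sigma_i}{\sigma_j}\le\frac{\gamma^{-2(j-i)}}{(j-i)!}.$$

This proves the Riesz property and the decay of $\mathbf G$, with $\mu_j=\kappa_j^2\sigma_j^2/k_j$. Direct computation gives $\mu_j/\mu_{j-1}\asymp k_j^4/(j(j+\nu))$, and Stirling's formula gives the estimate of $\log\mu_\alpha$.

The other two matrices are block diagonal by orthogonality of the $Y$ and Green's formula. Their entries are bounded, by (2). For $j\ge i+3$, write

$$\langle\nabla(g\Psi_i),\nabla(g\Psi_j)\rangle=\int g^2\,(\nabla-x/\gamma^2)\Psi_i\cdot(\nabla-x/\gamma^2)\Psi_j\,d\rho.$$

Replace $g^2$ by its Taylor polynomial in $t$ of degree $j-i-3$. Since $\Psi_j$ vanishes on the sphere, integration by parts pairs $\Psi_j$ with a polynomial of degree at most $\ell+2(j-2)$, which gives zero. The Taylor remainder is $O(e^{-(j-i)})$ on $X$, so Cauchy–Schwarz gives the decay. The argument for $\langle\psi_i,\psi_j\rangle$ is the same. □

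### B.2 Proof of Lemma 2

Work in one block. Let $\mathbf A=(A(\psi_i,\psi_j))$, $\Theta=\operatorname{diag}(\lambda\mu_j)$ and $\Omega=\operatorname{diag}(\omega_j)$. The $A_\lambda$-Gram matrix of the functions $\phi_j=\sqrt{\omega_j}\,\psi_j$ is

$$Q=\Omega^{1/2}\mathbf A\Omega^{1/2}+(I-\Omega)^{1/2}\mathbf G(I-\Omega)^{1/2}.$$

By (2) and Lemma 1, Proposition A2 applies to $Q$, uniformly in $Y$ and $\lambda$. The normal equations give $b(f_\lambda)=S\,b(f)$, where, entrywise,

$$S=\Omega^{1/2}Q^{-1}\Omega^{1/2}\mathbf A,\qquad I-S=\Omega^{1/2}Q^{-1}(I-\Omega)^{1/2}\mathbf G\,\Theta^{1/2}.$$

Therefore

$$|S_{ij}|\lesssim\sqrt{\omega_i}\,e^{-c|i-j|},\qquad|(I-S)_{ij}|\lesssim\sqrt{\lambda\mu_j}\,e^{-c|i-j|}.$$

The growth of $\mu_j$ gives $\lambda\mu_j\lesssim e^{j-J}$ for $j\le J$, and $\omega_i\lesssim\omega_0e^{J-i}$ for $i>J$. It also gives $\omega_0\gtrsim1$ if $J\ge0$. Use the bound on $I-S$ in the columns $j\le J$ and the bound on $S$ in the others. After decreasing $c$, this proves (6).

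Next let $f^\circ=\sum_Y\sum_{j\le J_Y}b_{Y,j}(f)\psi_{Y,j}$. By (3), $k_{J+1}>k/2$, so $1/k_i\lesssim(1+|i-J|)/k$. Hence (2) and (6) give $\|f_\lambda-f^\circ\|^2\lesssim k^{-2}B(\lambda)$.

The $\delta$-coefficients of $f-f^\circ$ vanish for $j<J$ and equal $\delta_j(f)$ for $j>J$. If $J\ge0$, the coefficient at $J$ is $-\tau_{J+1}(f)$. So (2) gives $\|f-f^\circ\|^2\lesssim E_{k/2}^2+k^{-2}B(\lambda)$, and (7) follows.

Finally, draw $\log(1/\lambda)$ uniformly from $[k\log k,\,2k\log2k]$. We claim that

$$\mathbb E\big[\omega_{Y,0}1_{J_Y=J}\big]\lesssim1/k\qquad\text{for all }Y\text{ and }J\ge-1.$$

For $J\ge0$, the event requires $\mu_J\le1/\lambda<\mu_{J+1}$, and hence $k_J<4k$. It thus confines $\log(1/\lambda)$ to an interval of length $O(\log k)$. For $J=-1$, the expectation is at most $(k\log k)^{-1}\int_0^\infty e^{-s}ds$. This proves the claim.

Each $b_\alpha^2$ in $B(\lambda)$ therefore has mean weight $O(1/k)$. If $k_\alpha\le k/4$, its weight is always $O(e^{-ck/8})$. Some $\lambda$ does at least as well as the mean. □

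### B.3 Proof of Lemma 3

The case $q=2$ is trivial. For $q\ge6$, a dyadic summation in (A.2) gives $D_k\lesssim k^{4-q}$.

Now let $2<q<6$. Take a Lipschitz $\chi$ with values in $[0,1]$, equal to $1$ on $[1,2]$ and supported in $[1/2,4]$. With $\chi_\alpha=\chi(k_\alpha/k)$ and the coefficients of $f$, put

$$U=\sum\chi_\alpha^2\tau_\alpha\Psi_\alpha,\qquad\Sigma=\sum\chi_\alpha^2b_\alpha^2.$$

By Proposition A1(b), $\|\nabla U\|^2\lesssim\Sigma$ and

$$\Sigma\asymp\langle\nabla(f/g),\nabla U\rangle\lesssim\int|\nabla U|\,d\rho.$$

The coefficient of $Z_j$ in $U$ is

$$\chi_j^2\tau_j-\chi_{j+1}^2\tau_{j+1}=\chi_j\chi_{j+1}\delta_j+(\chi_j-\chi_{j+1})(\chi_j\tau_j+\chi_{j+1}\tau_{j+1}),$$

and $|\chi_j-\chi_{j+1}|\lesssim1/k$. Since $(1-t)I\le I-xx^\top$, Proposition A1(a) gives

$$\int(1-t)|\nabla U|^2d\rho\lesssim k^2E_{k/2}^2+k^{-2}\Sigma.$$

Also $\int(k^{-2}+1-t)^{-1}d\rho\lesssim\log k$. Cauchy–Schwarz now yields

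$$\Sigma^2\lesssim(k^2E_{k/2}^2+k^{-2}\Sigma)\log k.$$

Hence $\Sigma\lesssim(kE_{k/2}+k^{-2})\log k\lesssim k^{1-q/2}\log k$. Summing over $k,2k,4k,\dots$ completes the proof. □

### B.4 Proof of Lemma 4

(a) Apply Proposition A3 to $V_{2k+1}$, using (A.1). This space contains $V_{2k}$ and its first derivatives. The splitting (4) and polarization then give (8). In particular, $\hat A_\lambda\asymp A_\lambda$ w.h.p. By (4) and (A.1) again,

$$u(x)^2+\beta|\nabla u(x)|^2\lesssim k^{d+1}A_\lambda(u).\tag{B.2}$$

Let $\xi(v)=(\hat A-A)(f-f_\lambda,v)$. This is an average of $n$ centered i.i.d. functionals. By (B.2), its norm dual to $A_\lambda$ satisfies $\mathbb E\|\xi\|_*^2\lesssim\eta A(f-f_\lambda)$. The normal equations give $\hat A_\lambda(h,\cdot)=\xi$. Markov's inequality and (8) now prove (9).

(b) Apply the estimator (1) to the noise alone, and let $\zeta=n^{-1/2}(\epsilon_i,\sqrt\beta\,\tilde\epsilon_i)_i$. The output $v$ is linear in $\zeta$ and satisfies $\hat A_\lambda(v)\le|\zeta|^2$. Hence $n\mathcal V$ is at most a constant times the squared Hilbert–Schmidt norm of the embedding $(\mathcal H_K,A_\lambda)\to L^2$.

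For $\beta>0$, the $\phi_\alpha$ of B.2 form a Riesz basis for $A_\lambda$. The squared norm is then $\lesssim\sum\omega_\alpha k_\alpha^{-2}\lesssim\sum_{s\le2k}s^{d-3}$.

For $\beta=0$, the map $u\mapsto u'$ in (4) is bounded and has rank $O(k^d)$. The remainder contributes $\lesssim\sum_{k_\alpha>2k}(\lambda\mu_\alpha)^{-1}\lesssim1$.

(c) We have $A_\lambda(h,\cdot)=\xi+(A-\hat A)(h,\cdot)$. The entries of $Q^{-1}$ decay exponentially and $k_j/k_i\le1+2|i-j|$, so $Q^{-1}$ is bounded on $\ell^2$ with weights $k_\alpha^{-2}$. By (2),

$$\|h\|^2\lesssim\sum k_\alpha^{-2}\xi(\phi_\alpha)^2+\sum k_\alpha^{-2}\big[(A-\hat A)(h,\phi_\alpha)\big]^2.$$

For the first sum, (A.1) and (B.2) give

$$\mathbb E\sum_{k_\alpha\le s}\xi(\phi_\alpha)^2\lesssim\frac{\min(s,k)^{d+1}}n\,A(f-f_\lambda).$$

Summing over dyadic $s$, its mean is $\lesssim\eta k^{-2}\log k\;A(f-f_\lambda)$.

Split the second sum at $s=k^{1/(d+3)}$. By (8), the terms with $k_\alpha>s$ total $\lesssim s^{-2}\eta\log n\;A_\lambda(h)$. By Cauchy–Schwarz, the others total at most a constant times

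$$A_\lambda(h)\sum_{k_\alpha\le s}\sum_{\alpha'}\big[(A-\hat A)(\phi_{\alpha'},\phi_\alpha)\big]^2.$$

By (A.1), the double sum has mean

$$\lesssim\frac{s^{d+1}}n\sum_{\alpha'}\omega_{\alpha'}\lesssim\frac{s^{d+1}k^d}n=s^{-2}\eta.$$

Markov's inequality and (9) finish the proof. □

### B.5 Proof of Lemma 5

(a) Comparison with $u=0$ gives $\lambda\|\bar f_z\|_K^2\le\hat A(f)\lesssim1$. Now apply (4).

For the other parts, let $W$ be the span of the $\psi_{Y,j}$ with $j$ even and $k_{Y,j}\le k/2$. Then $\dim W\gtrsim k^d$. By (2) and (3), every $u\in W$ satisfies

$$\|u\|_1\lesssim k\|u\|,\qquad\lambda_k\|u\|_K^2\lesssim k^2e^{-k}\|u\|^2.$$

W.h.p. also $\|u\|_n\asymp\|u\|$ and $\|\nabla u\|_n\asymp\|\nabla u\|$ on $W$.

Let $\mathcal M$ be the linear map from labels to $f_z\in L^2$, and let $\mathcal M_0$ be its restriction to zero gradient labels. Assumption 2 gives $\mathcal V\gtrsim\|\mathcal M\|_{HS}^2\ge\|\mathcal M_0\|_{HS}^2$. With exact gradients, $\mathcal V\gtrsim\|\mathcal M_0\|_{HS}^2$ still holds.

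(b) Let $v$ be the output for the noiseless labels of $u\in W$. Comparison with $u$ gives $\hat A(v-u)+\lambda\|v\|_K^2\le\lambda\|u\|_K^2$. Hence

$$\hat A_{\lambda_k}(v-u)\le5\lambda_k\|u\|_K^2,$$

and (8) yields $\|v\|\ge\|u\|/2$. The label vector has squared length $\lesssim nk^2\|u\|^2$, so $\|\mathcal M\|_{HS}^2\gtrsim\dim W/(nk^2)$. If $\beta=0$, the gradient labels may be set to zero, which removes the factor $k^2$.

(c) Let $\lambda\le\lambda_k$, $u\in W$ and $v=\mathcal M_0(u(x_i))_i$. Then $\hat A_\lambda(v,\cdot)=\langle u,\cdot\rangle_n$. It follows that $\hat A_\lambda(v)\le\|u\|_n^2$ and

$$\|u\|_n^4\le\hat A_\lambda(v)\hat A_\lambda(u)\lesssim\|u\|_n\|v\|_n\,(1+\beta k^2)\|u\|^2.$$

Thus

$$\|v\|_n\gtrsim\|u\|/(1+\beta k^2).\tag{B.3}$$

If $\lambda=\lambda_k$, then (4) and Proposition A3 give $\|v\|_n\lesssim\|v\|+e^{-k/2}\|u\|$. So (B.3) holds for $\|v\|$ too, and we conclude as in (b).

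(d) Choose $N\asymp n^{1/d}$ so that the polynomials of degree at most $N$ have dimension at least $n$. For each $i$, choose such a polynomial $P_i$ that depends only on the other inputs, vanishes at them, and has $\|P_i\|_\infty=1$. By Proposition A4, with probability at least $1-1/n$,

$$|P_i(x_i)|\ge(4dn^2)^{-N}\quad\text{for all }i.$$

Let $L_i$ be the first-order Taylor polynomial of $1/(gP_i^2)$ at $x_i$, and put $U=\sum_iu(x_i)\,gP_i^2L_i\in V_{2N+2}$. Then $U(x_i)=u(x_i)$ and $\nabla U(x_i)=0$. By (A.1), (A.2) and Lemma 1, $\|U\|_K^2\le N^{CN}\|u\|^2$.

Since $U$ has zero empirical loss, $\|v\|_K\le\|U\|_K$ for every $\lambda$. Hence $\lambda_{N'}\|v\|_K^2\le\|u\|^2$ for some $N'\asymp N$. Apply (4) at level $N'$ and Proposition A3 to $V_{2N'}$. W.h.p.,

$$\|v\|_n^2\lesssim n^{1/d}\log n\,\big(\|v\|^2+e^{-N'}\|u\|^2\big).$$

Combining this with (B.3) proves (d). □

### B.6 Proof of Lemma 6

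Work in the block $Y=1$. Let $s>1$ be a non-integer. Formula (B.1) remains valid for $(1-t)^s$, because the boundary terms in the integrations by parts vanish. For $j\ge1$, it shows that the coefficient of $\Psi_j$ is

$$\frac{\Gamma(s)\,\Gamma(j-s)\,\Gamma(j+\nu+1)}{\Gamma(-s)\,\Gamma(j)\,\Gamma(j+\nu+1+s)}=\frac{\Gamma(s)}{\Gamma(-s)}\,j^{-2s}\big(1+c_s/j+O(j^{-2})\big).$$

Expand $f_a/g$ as a finite combination of the powers $(1-t)^{a+i}$, $i\ge0$, plus a $C^N$ remainder. For large $N$, the remainder has negligible coefficients by Proposition A1(c). Therefore

$$\tau_j(f_a)=C_aj^{-2a}\big(1+c/j+O(j^{-2})\big),\qquad\delta_j(f_a)\sim2aC_aj^{-2a-1},\qquad C_a\ne0.$$

The orders of $E_k$ and $D_k$ follow.

Now put $w=f-\bar f_z$ and $J=J_Y$. By (3), $J\asymp k$. Fix an integer $m>2a+2$ and let $i=J-m$. Lemma 1 gives $\lambda\mu_{J+m}\gtrsim k^{2m-2}$ and $\lambda\mu_i\lesssim k^{-2m}$. Since $\lambda\|\bar f_z\|_K^2\lesssim1$, we have $\tau_{J+m}(\bar f_z)=o(k^{-2a})$. Hence

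$$|\tau_{J+m}(w)|\gtrsim k^{-2a},\qquad|\hat A(w,\psi_i)|=\lambda|\langle\bar f_z,\psi_i\rangle_K|\lesssim k^{2-m}k^{-2}.\tag{B.4}$$

Write

$$\langle\nabla w,\nabla\psi_i\rangle=\sum_j\tau_j(w)H_j,\qquad H_j=\langle\nabla(g\Psi_j),\nabla\psi_i\rangle.$$

By Lemma 1, $|H_j|\lesssim\sqrt{k_j}\,e^{-|i-j|}$. To compute $\sum_jH_j$, note that $\sum_{j\le N}\Psi_j=Z_N$ equals $1$ on the sphere and tends to $0$ in $L^2$. On the sphere, $\Psi_i=0$ and its radial derivative is $2(2i+\nu)$. Green's formula gives

$$\sum_jH_j=2d\,e^{-1/\gamma^2}(2i+\nu)/\sqrt{k_i}\asymp\sqrt k.$$

By (2), $|\tau_j(w)-\tau_{j+1}(w)|\lesssim\sqrt{k_j}\,\|w\|$. Replacing each $\tau_j(w)$ by $\tau_{J+m}(w)$ thus changes $\sum_j\tau_j(w)H_j$ by $O(k\|w\|)$. With (B.4), we obtain

$$k^{1/2-2a}\lesssim|\langle\nabla w,\nabla\psi_i\rangle|+k\|w\|.\tag{B.5}$$

On the other hand,

$$\beta\langle\nabla w,\nabla\psi_i\rangle=-\langle w,\psi_i\rangle+\hat A(w,\psi_i)+(A-\hat A)(w,\psi_i).$$

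Here $\|\psi_i\|\lesssim1/k$, $\beta\ge k^{-2}$ and $\eta\le k^{-2}$. Also $A_\lambda(\psi_i)\lesssim\beta$, and $A(f-f_\lambda)\lesssim\beta k^{2-4a}$ by (5). Using (9) and (B.4),

$$|\langle\nabla w,\nabla\psi_i\rangle|\lesssim k\|w\|+k^{2-m}+k^{-2a}\sqrt{\log n}.$$

The last two terms are $o(k^{1/2-2a})$. So (B.5) gives $\|w\|\gtrsim k^{-2a-1/2}$. □

### B.7 Proofs of the theorems

**The classical estimator.** For admissible $k$, (5) and Lemmas 4 and 5(a,b) give

$$\min\Big\{\big(E_{2k}-Ce^{-k/2}\big)_+^2,\ \frac{k^d}n\Big\}\lesssim\mathcal E_n(0)\lesssim E_{k/2}^2+\frac{k^d}n.\tag{B.6}$$

If $E_k^2=O(k^{-q})$ with $q\ge2$, the choice $k=n^{1/(q+d)}$ gives $r_0\ge q/(q+d)$. If $q>q(f)$, then $E_{2k}^2\ge k^{-q}$ along an unbounded sequence of $k$. Taking $n=\lceil k^{q+d}\rceil$ gives $r_0\le q/(q+d)$. This proves the formula for $r_0$ in Theorem 2.

**Proof of Theorem 1.** Put $k_{\rm c}=n^{1/(4a+2+d)}$ and $k_{\rm s}=n^{1/(4a-1+d)}$. Lemma 6 and (B.6) at $k_{\rm c}$ give the classical rate.

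Now let $\beta>0$ and $\lambda=\lambda_k$, with $k\le k_{\rm s}$ admissible. Then $\eta\le k^{2-4a}$. By (5), (7) and Lemmas 4 and 6, w.h.p.

$$\|f-f_\lambda\|^2\lesssim k^{-4a-1},\qquad\|h\|^2\lesssim k^{2-8a}\log^2n=o(k^{-4a-2}),\qquad\mathcal V\lesssim k^{d-2}/n.\tag{B.7}$$

Taking $k=k_{\rm s}$ gives $\mathcal E_n(\beta)\lesssim k_{\rm s}^{-4a-1}$. The matching lower bound holds for every $\lambda$:

- for $\lambda\ge\lambda_{\sqrt{k_{\rm s}}}$, by Lemma 5(a);
- for $\lambda=\lambda_k$ with $\sqrt{k_{\rm s}}\le k\le k_{\rm s}$, by Lemma 6;
- for $\lambda\le\lambda_{k_{\rm s}}$, by Lemma 5(b).

Cross-multiplying the two exponents gives the condition $d>8a+4$. □

**Proof of Theorem 2.** Suppose that $E_k^2=O(k^{-q})$ with $2\le q<\infty$. Let $p$ be as in Lemma 3 and put $q'=\min(q,p)$. Take $k=n^\theta$ with $0<\theta<1/(d+1)$, and use the $\lambda_{k'}$ of Lemma 2. Lemmas 2–4 and (5) give

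$$\mathcal E_n(\beta)\le n^{o(1)}\Big(k^{-q'}+\frac{k^{\max(d-2,0)}}n+\frac{k^{d+2-p}}n+\frac{k^{2d+5-p-2/(d+3)}}{n^2}\Big).\tag{B.8}$$

The exponents are continuous in $q$, so (B.8) also holds at $q=q(f)$ when this is finite.

For (ii), we have $p=q'=q-1\ge5$. With $n=k^{q+d-3}$, all four terms are at most $k^{-q'}$.

For (i), first let $q=q(f)<\infty$ and put

$$\Lambda=\frac{d(q-q')}q=\begin{cases}0,&2\le q\le4,\\ d(q-4)/(2q),&4\le q\le6,\\ d/q,&q\ge6.\end{cases}$$

Thus $\Lambda\le d/6\le2$, and $\Lambda=2$ only when $(d,q)=(12,6)$. Choose $\theta$ so that $n=k^{q'+d-\Lambda}$. This is allowed because $q'-\Lambda>1$, and it makes $k^{-q'}=n^{-r_0}$.

Divided by $k^{-q'}$, the other three terms of (B.8) are powers of $k$ with exponents

$$\Lambda-\min(d,2),\qquad\Lambda+2-p,\qquad2\Lambda+5-p-q'-\frac2{d+3}.$$

The first is negative, except at $(d,q)=(12,6)$, where it is zero. The other two are always negative:

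- if $q\le4$, then $\Lambda=0$, $p\ge3$ and $q'\ge2$;
- if $4<q<5$, then $\Lambda\le6/5$ and $p=q'>4$;
- if $q\ge5$, then $\Lambda\le2$ and $p=q'\ge9/2$.

Hence $r_\beta\ge r_0$. Outside the exceptional case, a slightly larger $\theta$ gives $r_\beta>r_0$. If $q(f)=\infty$, the same calculation gives $r_\beta\ge q/(q+d)$ for every finite $q$, so $r_\beta=1$. □

**Proof of Theorem 3.** (i) Since $d\ge8a+4$, we have $k_{\rm s}^{-4a-1}\ge k_{\rm c}^{-4a-2}\asymp\mathcal E_n(0)$. Lemma 5(a) covers $\lambda\ge\lambda_{k_{\rm c}}$, and Lemma 5(b) covers $\lambda\le\lambda_{k_{\rm s}}$. Otherwise $\lambda=\lambda_k$ with $k_{\rm c}\le k\le k_{\rm s}$.

If $\beta'\le k^{-2}$, Lemma 5(c) gives $R\gtrsim k^d/n\ge k_{\rm c}^{-4a-2}$. If $\beta'\ge k^{-2}$, Lemma 6 gives $R\gtrsim k_{\rm s}^{-4a-1}$. All these bounds are uniform in $\beta'$. The reverse inequality follows by taking $\beta'=0$.

(ii) Let $k_-=n^{1/(d+3)}$ and $k_+=n^{1/(d+3/2)}$. We show that $R\gtrsim k_-^{-7}=k_-^{d-4}/n$ w.h.p. for every $\lambda$.

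For $\lambda\ge\lambda_{k_-}$, use Lemmas 5(a) and 6 as in Theorem 1. For $\lambda=\lambda_k$ with $k_-\le k\le k_+$, use Lemma 5(c). For $\lambda\le\lambda_{k_+}$, Lemma 5(d) suffices, because for $d\ge33$

$$(d-4)\Big(\frac1{d+3/2}-\frac1{d+3}\Big)>\frac1d.$$

The classical estimator does not use the gradient labels, so its rate is unchanged. Finally, $7/(d+3)<8/(d+8)$ exactly when $d>32$.

(iii) The maps $\Pi_s$ are uniformly bounded on $L^2$ and fix $V_s$. Hence

$$\|f-\Pi_{k/4}f_z\|\lesssim E_{k/4}+\|\Pi_{k/4}(f-f_\lambda)\|+\|h\|+\|f_z-\bar f_z\|.$$

The second term involves only indices at distance $\gtrsim k$ below $J$, so it is exponentially small by (6). By Lemma 6 and (B.7), the conditional risk is w.h.p.

$$\lesssim k^{-4a-2}+k^{d-2}/n\asymp n^{-(4a+2)/(4a+d)}.\qquad\square$$
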